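# The Black-Box Complexity of a Truly Multi-valued OneMax Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krejca and Witt (2026) proved that the $r$-valued compact genetic algorithm maximizes $\text{G-OneMax}(x)=\sum_{i=1}^n x_i$ over $\{0,\dots,r-1\}^n$ with $O(nr\log^3(n)\log^3(r))$ evaluations if $r$ is at most a small power of $n$. This algorithm treats the $r$ values as unordered categories. We ask how fast *any* algorithm with this symmetry can be. Equivalently, we ask how many evaluations it takes to maximize $\sum_i\pi_i(x_i)$ for unknown permutations $\pi_i$. For all $n$ and $r$, the answer is
$$\Theta\left(\frac{nr\,\log\log\min\{n,r\}}{\log n}\right).$$
Hence, the bound of Krejca and Witt is optimal among all such algorithms up to polylogarithmic factors, and G-OneMax is harder than the essentially two-valued $r$-OneMax by a factor of almost $\min\{n,r\}$. Finding the optimum is nevertheless asymptotically cheaper than learning the function. The upper bound uses tensor products of projective planes to weigh residues modulo small primes. The lower bound combines sumset estimates with an information-theoretic argument that plants false optima.

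## 1 Introduction

The runtime theory of estimation-of-distribution algorithms has lately moved from bit strings to the search space $\{0,\dots,r-1\}^n$. Ben Jedidia, Doerr, and Krejca [BDK24] set up a framework that includes the $r$-valued compact genetic algorithm ($r$-cGA). Hamano et al. [HUSMA25] and Adak and Witt [AW24, AW25] analyzed this algorithm on $r$-OneMax, which counts the positions with value $r-1$. The bound in [AW25] is $O(nr\log(n)\log(r))$.

In $r$-OneMax, all non-optimal values are equivalent. In contrast, $\text{G-OneMax}(x)=\sum_i x_i$ distinguishes all $r$ values. For this function, Krejca and Witt [KW26] lowered the bound of [AW25], which is cubic in $r$, to $O(nr\log^3(n)\log^3(r))$. Their result holds with high probability for $r=O(n^{1/6-\varepsilon})$. The guarantees for the two functions thus nearly agree.

It is not clear from these results whether the factor $r$ belongs to the problem or to the algorithm. A heuristic that uses the order of the values avoids it: Doerr, Doerr, and Kötzing [DDK18] achieve $O(n(\log n+\log r))$ with self-adjusting step sizes. The $r$-cGA, however, behaves in the same way if the values at each position are relabeled. We call algorithms with this symmetry *categorical*. The best runtime of such an algorithm is a black-box complexity in the sense of Droste, Jansen, and Wegener [DJW06].

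For $r$-OneMax, this complexity is known, since relabeling turns the function into black-peg Mastermind. Building on [Chv83, DDST16], Martinsson and Su [MS20, Theorem 1.2] showed that it is $\Theta(n\log r/\log n+r)$. The product $nr$ is thus far from necessary for $r$-OneMax. For G-OneMax, we have not found the question in the literature. Elementary arguments give a lower bound of only $\Omega(n\log r/\log(nr)+r)$. Classic coin weighing [ER63, Lin65] learns the entire function with $O(nr\log r/\log(nr))$ evaluations.

**Our contribution.** We close this gap for all $n$ and $r$ (Theorem 4). With $\rho=\min\{n,r\}$, the best categorical algorithm needs $\Theta(nr\log\log\rho/\log n)$ evaluations on G-OneMax. With a sufficiently small constant fraction of this budget, it cannot even find the optimal value at a given constant fraction of the positions (Theorem 5). The proof has two parts.

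(1) We show that a sum oracle can reveal *every* unknown modulo some small prime at a cost of $O(\log\log\rho)$ bits per unknown (Lemmas 7 and 8). With large coefficients, one can use a different prime for each unknown, as is known from work on sparse integer solutions [AADO22, DL23]. A fitness evaluation only offers the coefficients $0$ and $1$, and we construct $0/1$ matrices with the same effect.

(2) We show that with substantially fewer bits per unknown, adaptive sums reveal almost nothing about most unknowns (Lemmas 10 and 11). We then apply the random-owner and cut-and-paste technique of Bar-Yossef et al. [BJKS04]. Our first step uses short integer kernel vectors. These were used by Eisenbrand and Shmonin [ES06] to sparsify integer solutions and by Gribelyuk et al. [GLWYZ25] for lower bounds on integer sketches. The lifting theorem of the latter work concerns a fixed matrix and wide discrete Gaussian inputs. We need adaptive queries, inputs that are permutations, and values of $r$ far below $n$.

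**Limitation.** We only count evaluations, and we make no claim about the cost of constructing or decoding the queries. Our constants are large. The upper bound uses exact fitness values, whereas the $r$-cGA only compares them.

**Outline.** Section 2 contains the setting and the tools. Section 3 states the results and explains the proof. Section 4 states the intermediate results, and Section 5 lists open questions. Appendix A contains all proofs.

## 2 Preliminaries

We write $[a..b]$ for the set of integers from $a$ to $b$, and $[b]=[1..b]$. For sets $U,V$ of integer vectors and an integer $t$, the sets $U+V$, $U-V$, and $t\cdot U$ are defined elementwise. Throughout, $n,r\ge2$ and
$$\rho=\min\{n,r\},\qquad B(n,r)=\frac{nr\max\{1,\ln\ln\rho\}}{\ln n}.$$
In asymptotic notation, $\log\log\rho$ stands for $\max\{1,\ln\ln\rho\}$.

### 2.1 The Relabeled Optimization Setting

A *table* $w$ assigns an integer *score* $w_{i,j}$ to each *cell* $(i,j)\in[n]\times[0..r-1]$. It defines the fitness function
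$$f_w\colon[0..r-1]^n\to\mathbb Z,\qquad x\mapsto\sum\nolimits_{i\in[n]}w_{i,x_i}.$$
A table is *valid* if each row is a permutation of $[0..r-1]$. The valid tables yield exactly the relabelings of G-OneMax.

An *algorithm* evaluates individuals one after another, depending on earlier fitness values and on random bits. Its *runtime* is the number of evaluations up to and including the first evaluation of an optimum. We assume that it is defined for every sequence of integer answers, continuing arbitrarily if the answers fit no valid table.

### 2.2 Categorical Algorithms

For a tuple $\pi=(\pi_1,\dots,\pi_n)$ of permutations of $[0..r-1]$, let $\pi(x)=(\pi_i(x_i))_{i\in[n]}$. An algorithm is *categorical* if, for all $f$ and $\pi$, applying $\pi$ to the individuals of a run on $f\circ\pi$ yields a sequence distributed like a run on $f$. This is a weak form of unbiasedness [LW12, RV11], with no restriction on memory or arity.

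The $r$-cGA keeps one distribution per position, initially uniform. It samples two individuals and, at each position, moves a fixed amount of probability from the value of the worse individual to that of the better one. These operations commute with $\pi$, so the $r$-cGA is categorical. The same holds for the $r$-UMDA [BDK24] and for evolutionary algorithms built from uniform initialization, uniform resampling, uniform crossover, and fitness-based selection.

### 2.3 Mathematical Tools

The first tool is the classic coin-weighing bound [ER63, Lin65]. We include a proof because we need it uniformly in both parameters.

**Theorem 1.** *For all integers $\ell,h\ge2$, there is a $0/1$ matrix with $\ell$ columns and $O(\ell\min\{1,\log h/\log\ell\})$ rows that is injective on $[-h..h]^\ell$.*

The second tool is Ruzsa's covering lemma.

**Theorem 2** ([TV06, Lemma 2.14]). *Let $U,V$ be finite non-empty subsets of an abelian group with $|U+V|\le C|V|$. Then $U\subseteq X+V-V$ for some set $X$ with $|X|\le C$.*

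The third tool is Natarajan's lemma [Nat89, HL95], in a counting form like that of Pajor [Paj85]. A *pattern* on $[0..M-1]^J$ consists of a set $I\subseteq J$ and, for each $j\in I$, two values $\alpha_j<\beta_j$ from $[0..M-1]$. A set $F\subseteq[0..M-1]^J$ *shatters* the pattern if each vector in $\prod_{j\in I}\{\alpha_j,\beta_j\}$ is the restriction of a member of $F$.

**Theorem 3.** *Each non-empty $F\subseteq[0..M-1]^J$ shatters at least $|F|$ patterns.*

Last, $\mathrm{KL}$ denotes relative entropy in nats, $\mathrm{TV}$ denotes total variation distance, and $\mathrm{BC}(\mu,\nu)=\sum_x\sqrt{\mu(x)\nu(x)}$. Applied to random variables, these refer to their distributions. We use the standard inequalities
$$2\,\mathrm{TV}^2\le\mathrm{KL}\qquad\text{and}\qquad1-\mathrm{TV}\le\mathrm{BC}\le\sqrt{1-\mathrm{TV}^2}.\tag{1}$$

## 3 Main Result and Proof Overview

Our main result requires no relation between $n$ and $r$.

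**Theorem 4.** *There are absolute constants $c,C>0$ such that the following holds for all $n,r\ge2$.*

*(a) Some deterministic algorithm has runtime at most $C\cdot B(n,r)$ on every valid table.*

*(b) On a uniformly random valid table, every algorithm has runtime greater than $c\cdot B(n,r)$ with probability at least $1/2$.*

The lower bound already applies to partial solutions.

**Theorem 5.** *For each $\delta\in(0,1)$, there are $c_\delta,\rho_\delta>0$ such that the following holds if $\rho\ge\rho_\delta$. Let an algorithm make at most $c_\delta B(n,r)$ evaluations on a uniformly random valid table $w$ and then output an individual $z$. Then the expected number of positions $i$ with $w_{i,z_i}=r-1$ is at most $\delta n$.*

For the two benchmark functions, we obtain the following.

**Corollary 6.** *Every categorical algorithm needs $\Omega(B(n,r))$ evaluations on G-OneMax with probability at least $1/2$. The best expected runtime of a categorical algorithm on G-OneMax is $\Theta(B(n,r))$. It exceeds the best one on $r$-OneMax by a factor of $\Theta(\rho\log\log\rho/\log\rho)$.*

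In particular, no categorical algorithm improves on the bound of [KW26] by more than a factor of $O(\log^4(n)\log^3(r))$.

Identifying the whole table takes at least $\ln(r!^{\,n})/\ln(nr)=\Omega(nr\log\rho/\log n)$ evaluations in the worst case. Optimizing is therefore cheaper than learning by a factor of order $\log\rho/\log\log\rho$.

**High-level proof idea.** To discard a cell, it suffices to know that its score is not congruent to $r-1$ modulo some prime. Our algorithm obtains such residues for all cells, using primes of order $\log\rho$. This costs $O(\log\log\rho)$ bits per cell, and an evaluation delivers about $\log n$ bits. Only the few surviving cells are read exactly.

For the lower bound, we show that no cheaper filter exists. An algorithm with a smaller budget does not notice if we exchange the scores $r-1-2d$ and $r-1-d$ in a typical row. It then does not notice either if we add this change *twice*. Doing so creates a second cell of score $r-1$, which no algorithm can tell apart from the original one.

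**More detailed proof idea.** We now fix the notation for the lower bound. Let $k\ge1$ be an integer, let $r\ge5k$, and let $G=\lfloor r/(5k)\rfloor$. Partition the first $kG$ odd positive integers into $G$ sets of size $k$. A *gadget* is a pair $g=(i,D)$ of a row $i$ and one of these sets $D$. Its *scores* are
$$r-1-2d\quad\text{and}\quad r-1-d\qquad(d\in D)$$
in row $i$. Since each $d$ is odd and less than $2r/5$, the gadget scores of a row are distinct and lie in $[0..r-2]$. There are $\Gamma=nG$ gadgets, and they occupy
$$N=2k\Gamma\ge nr/5\tag{2}$$
cells. The *flip* $\varphi_g$ exchanges the two scores of each of the $k$ pairs of $g$.

Let $w$ be a uniformly random valid table. Independently, give each gadget a uniformly random *owner* in $\{1,2\}$. For each row and each owner, the cells occupied by the corresponding gadgets form a *block*. For a deterministic algorithm that makes $m$ evaluations and outputs $z$, we define three random variables.

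- The *side information* $W$ consists of the owners, the $2n$ blocks, and the cell of every score that belongs to no gadget.
- The *split transcript* $\tau$ lists two sums for each evaluated individual $x$. They are the contributions to $f_w(x)$ from the blocks of owner $1$ and from those of owner $2$.
- The *placement* $Z_g$ lists, for each $d\in D$, the ordered pair of cells that hold $r-1-2d$ and $r-1-d$. We write $\overline Z_g$ for this list with every pair reversed.

Together, $W$ and $\tau$ determine the run. We measure how noticeable a flip is by
$$\varepsilon_g=\mathrm{TV}\big((W,\tau,Z_g),\,(W,\tau,\overline Z_g)\big).\tag{3}$$

The main task is to show that $\varepsilon_g$ is small on average. Counting bits does not suffice, since the transcript may contain an unbounded number of bits per gadget. Instead, we use that the answers are integer linear forms. This forces nearly all of the information to concern a small set of cells.

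## 4 The Building Blocks of the Two Bounds

### 4.1 Weighing Residues

The first lemma provides a $0/1$ matrix with many more columns than rows that reveals something about each unknown, however large the unknowns are.

**Lemma 7.** *For each integer $P\ge2$, there are a $0/1$ matrix $R$ with $m_0$ rows and $b$ columns and primes $p_1,\dots,p_b\in[P+1..2P]$ such that*
$$b\le2^{13P},\qquad b/m_0=\Omega(P/\log P),$$
*and, for all $y\in\mathbb Z^b$, the vector $Ry$ determines $y_i\bmod p_i$ for all $i\in[b]$.*

No column of $R$ is an integer combination of the others. Dubey and Liu [DL23, Theorem 2 and Proposition 3] showed that a $0/1$ matrix with this property has $O(m_0\log m_0/\log\log m_0)$ columns. Our construction has $m_0\le2^{12P}$, so it attains their bound.

Combining Lemma 7 with coin weighing gives the filter used by our algorithm.

**Lemma 8.** *Let $\rho\ge2^{52}$ and $P=\lfloor(\log_2\rho)/26\rfloor$. There are primes $p_1,\dots,p_n\in[P+1..2P]$ and $O(n\log\log\rho/\log n)$ subsets of $[n]$ such that, for all $y\in[-r..r]^n$, the sums of $y$ over these subsets determine $y_i\bmod p_i$ for all $i\in[n]$.*

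### 4.2 Bounds on the Number of Sums

Let $A$ be an integer matrix with $N$ columns. For $J\subseteq[N]$ and a positive integer $s$, let
$$S_J(s)=\{Ay\mid y\in[-s..s]^N,\ y_j=0\text{ for all }j\notin J\},\qquad S(s)=S_{[N]}(s).$$
If there are few such sums, then a quarter of the columns can be eliminated, at the price of a common multiplier and larger coefficients.

**Lemma 9.** *Let $M\ge17$ be an integer, and let $J\neq\emptyset$ satisfy $|S_J(M)|\le M^{|J|/4}$. Then there is a $J'\subseteq J$ with $|J'|\le\frac34|J|$ such that $M!\cdot S_J(s)\subseteq S_{J'}(M!\,Ms)$ for all $s$.*

This price is negligible as long as $M!$ is tiny compared to $\rho$. We can thus take $M$ to be a power of $\ln\rho$, which is the source of the double logarithm in the lower bound.

**Lemma 10.** *For each integer $a\ge2$, there is a $\rho_0(a)\ge3$ such that the following holds for all integers $r\ge\rho\ge\rho_0(a)$. If $|S(\rho)|\le(\ln\rho)^{N/(20a)}$, then there is a $J\subseteq[N]$ with $|J|\le N/a$ and*
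$$|S(ar)|\le e^{N/a}\,|S_J(r)|.$$

### 4.3 Bounds on What a Transcript Reveals

By Lemma 10, the cells in $J$ alone can produce almost as many answers as all cells together. Their randomness therefore masks the other cells. Let $\gamma(a)=(10+\ln a)/a$.

**Lemma 11.** *Let $a\ge2$ be an integer and $\rho\ge\rho_0(a)$. Let $N\ge nr/5$ cells be partitioned into $2n$ possibly empty blocks. Each block comes with a subset of $[0..r-1]$ of its own size. The vector $w$ assigns these scores to the cells of the block by a uniformly random bijection, independently for all blocks.*

*Let a deterministic procedure, defined for all integer vectors, adaptively ask for at most $N\ln\ln\rho/(60a\ln n)$ sums of $w$, each over at most $n$ cells. Let $\tau$ be the list of answers. Then each possible $\tau$ can be assigned a set $J(\tau)$ of at most $N/a$ cells such that*
$$\mathrm E_\tau\big[\mathrm{KL}(\mu_\tau\,\|\,\mu^0_\tau)\big]\le\gamma(a)N.$$
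*Here, $\mu^0_\tau$ is the unconditional distribution of $w$ outside the fixed set $J(\tau)$, and $\mu_\tau$ is this distribution conditional on $\tau$.*

**Flips and false optima.** The next two lemmas use the notation of Section 3. The first one says that a typical flip goes unnoticed.

**Lemma 12.** *Let $a\ge2$ be an integer, $\rho\ge\max\{\rho_0(a),5k\}$, and $m\le nr\ln\ln\rho/(600a\ln n)$. Then*
$$\frac1\Gamma\sum\nolimits_g\varepsilon_g\le\frac{2k}a+2\sqrt{k\gamma(a)}.$$

The second one says that an unnoticed flip prevents the algorithm from finding the optimal value of that row.

**Lemma 13.** *For each gadget $g=(i,D)$,*
$$\Pr[w_{i,z_i}=r-1]\le\frac1{k+1}+2\sqrt{\varepsilon_g}.$$

### 4.4 Combining the Building Blocks

Theorem 5 follows by averaging Lemma 13 over all gadgets and applying Lemma 12, where we choose first $k$ and then $a$ sufficiently large.

For the upper bound, one obstacle remains. Evaluations only reveal differences of scores within a row, so the algorithm does not know at first which residue belongs to the score $r-1$. It reads one residue class per row, which fixes the offset of the row up to $O(\log\rho)$. It then finds the exact offsets by coin weighing, using that each row sums to $r(r-1)/2$.

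## 5 Conclusion

We determined the best runtime of a categorical algorithm on G-OneMax up to constant factors. The linear dependence on $r$ in the bound of Krejca and Witt is forced by the symmetry of the algorithm. No other update rule, population size, or choice of frequency borders removes it while keeping this symmetry. On $r$-OneMax, the same symmetry allows far smaller runtimes.

Two questions remain open. First, we do not know whether algorithms that learn only the outcome of one comparison per step need $\Omega(nr)$ steps. Second, it would be interesting to determine the cost of reaching fitness $(1-\varepsilon)n(r-1)$ as a function of $\varepsilon$.

## A Appendix

### A.1 Mathematical Tools

**Proof of Theorem 1.** The identity matrix shows that $\ell$ rows suffice. For the other bound, choose $m$ rows independently and uniformly from $\{0,1\}^\ell$. We need that no non-zero $v\in[-2h..2h]^\ell$ lies in the kernel.

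If $v$ has $s\ge1$ non-zero entries, then by [Erd45], a random row is orthogonal to $v$ with probability at most $\binom s{\lfloor s/2\rfloor}2^{-s}\le\min\{1/2,s^{-1/2}\}$. Separating the cases $s\le\sqrt\ell$ and $s>\sqrt\ell$, we bound the failure probability by
$$(\ell(4h+1))^{\sqrt\ell}\,2^{-m}+(4h+1)^\ell\,\ell^{-m/4}.$$
This is less than $1$ for some $m=O(\ell\log h/\log\ell)$. ∎

**Proof of Theorem 3.** We use induction on $|F|$. A single vector shatters the empty pattern. Otherwise, choose a coordinate $j$ on which $F$ is not constant, and split $F$ into non-empty parts $F_\alpha$ according to the value at $j$. No pattern shattered by a part involves $j$.

Suppose that a pattern is shattered by exactly $h\ge1$ parts. Then $F$ shatters this pattern and $\binom h2\ge h-1$ extensions of it to $j$. Summing over all such patterns and applying the induction hypothesis gives at least $\sum_\alpha|F_\alpha|=|F|$ patterns. ∎

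### A.2 Weighing Residues

**Proof of Lemma 7.** Let $\mathcal P$ be the set of primes in $[P+1..2P]$. By Bertrand's postulate and Chebyshev's estimates, $|\mathcal P|=\Omega(P/\log P)$ and $\prod_{p\in\mathcal P}p\le4^{2P}$.

For $p\in\mathcal P$, let $U_p$ be the incidence matrix of the projective plane over $\mathbb F_p$. It is a square $0/1$ matrix of order $v_p=p^2+p+1$, and
$$U_pU_p^\top=pI+\mathbf 1\mathbf 1^\top.$$
This identity has two consequences.

- We have $\det(U_p)^2=(p+1)^2p^{v_p-1}$. Since $p+1$ is even and at most $2P$, its prime factors are at most $P$. Hence, $U_p$ is invertible modulo every $q\in\mathcal P\setminus\{p\}$.
- Modulo $p$, the matrix $U_pU_p^\top$ has rank $1$. By Sylvester's rank inequality, $U_p$ has rank at most $(v_p+1)/2$ over $\mathbb F_p$.

Extend a basis of the column space of $U_p$ over $\mathbb F_p$ by unit vectors to a basis of $\mathbb F_p^{v_p}$. Let $E_p$ be the $0/1$ matrix with these unit vectors as columns. It has between $v_p/3$ and $v_p$ columns. There is a matrix $\Phi_p$ over $\mathbb F_p$ with $\Phi_pU_p=0$ and $\Phi_pE_p=I$.

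Let $R_p$ be the Kronecker product $\bigotimes_{q\in\mathcal P}U_q$ with the factor $U_p$ replaced by $E_p$. Let $R$ consist of the matrices $R_p$ side by side, and assign the prime $p$ to the columns of $R_p$. Then $R$ is a $0/1$ matrix with
$$m_0=\prod\nolimits_pv_p\le\prod\nolimits_pp^3\le2^{12P}\qquad\text{and}\qquad|\mathcal P|m_0/3\le b\le|\mathcal P|m_0\le2^{13P}.$$

To decode modulo $p$, let $\Psi_p$ be the Kronecker product over $\mathbb F_p$ with the factor $\Phi_p$ at $p$ and the factor $U_q^{-1}$ at each $q\ne p$. Then $\Psi_pR_p=I$. For $q\neq p$, the product $\Psi_pR_q$ has the factor $\Phi_pU_p$ and vanishes. Thus, $\Psi_pRy$ lists modulo $p$ the entries of $y$ that belong to $R_p$. ∎

**Proof of Lemma 8.** Take $R$ from Lemma 7, so that $b\le\sqrt\rho$. Split $[n]$ into $\ell=\lceil n/b\rceil$ groups of $b$ indices, padding $y$ with zeros. Then $\sqrt n\le\ell\le2n/b$. It suffices to find the product of $R$ with each group.

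Fix a row of $R$. Its products with the $\ell$ groups lie in $[-br..br]$. Since the groups are disjoint, every subset sum of these products is a subset sum of $y$. By Theorem 1 and $br\le r^2$, the products are determined by
$$O(\ell\min\{1,\log r/\log n\})=O(\ell\log\rho/\log n)$$
subset sums. Over all $m_0$ rows, the number of sums is
$$O\left(\frac{m_0}b\cdot\frac{n\log\rho}{\log n}\right)=O\left(\frac{\log P}P\cdot\frac{n\log\rho}{\log n}\right)=O\left(\frac{n\log\log\rho}{\log n}\right).\qquad∎$$

### A.3 Bounds on the Number of Sums

**Proof of Lemma 9.** By the pigeonhole principle, there is a set $F\subseteq[0..M-1]^J$ of at least $M^{3|J|/4}$ vectors with the same image under $A$. The number of patterns with $|I|\le|J|/4$ is at most $2^{|J|}M^{|J|/2}<M^{3|J|/4}$. By Theorem 3, the set $F$ shatters a pattern with $|I|>|J|/4$. Let $J'=J\setminus I$, $q_j=\beta_j-\alpha_j$, and $t=M!$. Each $q_j$ divides $t$.

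For each $\epsilon\in\{-1,0,1\}^I$, some difference of two members of $F$ equals $\epsilon_jq_j$ at all $j\in I$. This difference lies in the kernel of $A$, is supported on $J$, and has entries of absolute value at most $M-1$.

Let $y\in[-s..s]^N$ be supported on $J$. The integer vector $(ty_j/q_j)_{j\in I}$ is a sum of $ts$ vectors from $\{-1,0,1\}^I$. Adding the corresponding differences gives a kernel vector $v$ that is supported on $J$, agrees with $ty$ on $I$, and satisfies $\|v\|_\infty\le ts(M-1)$. Hence, $tAy=A(ty-v)\in S_{J'}(tMs)$. ∎

**Proof of Lemma 10.** Let $M=\lfloor(\ln\rho)^{1/4}\rfloor$. For sufficiently large $\rho$, we have $M\ge\max\{17,(\ln\rho)^{1/5}\}$, and so $|S(\rho)|\le M^{N/(4a)}$.

**Choosing $J$.** Lemma 9 applies to every set of more than $N/a$ columns. Starting from $[N]$, we apply it $\nu\le\lceil\log_{4/3}a\rceil$ times and reach a set $J$ with $|J|\le N/a$. With $T=(M!)^\nu$ and $H=(M!\,M)^\nu$, we have
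$$T\cdot S(s)\subseteq S_J(Hs)\qquad\text{for all }s.\tag{4}$$

**Finding a scale of slow growth.** Let $L=12aH+1$, $h=\lfloor\ln\rho/\ln L\rfloor$, and $C=e^{N/(2a)}$. For fixed $a$, we have $\ln L=O(M\ln M)$. Hence, $h\ge\ln\ln\rho$ if $\rho_0(a)$ is sufficiently large, and then $|S(\rho)|\le C^h$.

For each $I\subseteq[N]$, the product of the ratios $|S_I(Ls)|/|S_I(s)|$ over $s=1,L,\dots,L^{h-1}$ is at most $|S(\rho)|$. Therefore,
$$|S_I(Ls)|\le C\,|S_I(s)|\qquad\text{for some integer }s\text{ with }1\le s\le\rho/L\le r/3.\tag{5}$$

**Removing the multiplier.** Take $s$ from (5) for $I=[N]$. Multiplication by $T$ is injective on integer vectors, so $|T\cdot S(s)|=|S(s)|$. Moreover, $S(T)+T\cdot S(s)\subseteq S(Ls)$. Theorem 2 gives a set $X$ with $|X|\le C$ and $S(T)\subseteq X+T\cdot S(2s)$. Dividing coefficients by $T$ with remainder and using (4), we obtain
$$S(ar)\subseteq S(T)+T\cdot S(ar)\subseteq X+T\cdot S(2ar)\subseteq X+S_J(2aHr).\tag{6}$$

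**Reducing the coefficients.** Now take $s$ from (5) for $I=J$. Theorem 2 with $V=S_J(s)$ gives a set $X'$ with $|X'|\le C$ and $S_J((L-1)s)\subseteq X'+S_J(2s)$.

Let $\lambda=\lfloor r/(3s)\rfloor\ge r/(6s)$. Then $\lambda(L-1)s\ge2aHr$ and $2\lambda s+\lambda\le r$. Dividing coefficients by $\lambda$ with remainder yields
$$S_J(2aHr)\subseteq\lambda\cdot S_J((L-1)s)+S_J(\lambda)\subseteq\lambda\cdot X'+S_J(r).$$
Together with (6), this shows that $|S(ar)|\le C^2|S_J(r)|$. ∎

### A.4 Bounds on What a Transcript Reveals

**Proof of Lemma 11.** Fix a possible transcript $\tau$, and let $A$ be the $0/1$ matrix of the $m'$ sums asked along it. An integer vector $y$ produces $\tau$ if and only if $Ay=\tau$. Since $n\ge\rho\ge3$,
$$|S(\rho)|\le(2n\rho+1)^{m'}\le n^{3m'}\le(\ln\rho)^{N/(20a)}.$$
Let $J=J(\tau)$ be the set from Lemma 10.

**A reference distribution.** Let $Y,Y'$ be independent and uniform on $[0..ar-1]^N$. Let $Q(\tau)$ be the probability that $Y-Y'$ produces $\tau$. Then $\sum_\tau Q(\tau)\le1$.

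Choose a vector $w^*\in[0..r-1]^N$ that produces $\tau$. By the Cauchy–Schwarz inequality, at least $((a-1)r)^{2N}/|S(ar)|$ pairs $y,y'\in[0..(a-1)r-1]^N$ satisfy $Ay=Ay'$. For each of them, $(y+w^*,y')$ is an outcome of $(Y,Y')$ that produces $\tau$. Using $1-1/a\ge e^{-2/a}$ and Lemma 10, we get
$$Q(\tau)\ge\frac{(1-1/a)^{2N}}{|S(ar)|}\ge\frac{e^{-5N/a}}{|S_J(r)|}.\tag{7}$$

**Conditioning on the cells outside $J$.** Let $u$ be a possible restriction of $w$ to these cells. Let $\kappa=|J|$, and let $\kappa_1,\dots,\kappa_{2n}$ be the sizes of the intersections of $J$ with the blocks. Given $u$, the restriction of $w$ to $J$ is uniform on a set of size
$$\prod\nolimits_j\kappa_j!\ge\prod\nolimits_j(\kappa_j/e)^{\kappa_j}\ge\big(\kappa/(2en)\big)^\kappa,$$
by the convexity of $x\ln x$. Here and below, powers with exponent $0$ are $1$.

Let $F\subseteq[0..r-1]^J$ be the set of completions of $u$ that produce $\tau$. They all have the same image under $A$. Choose one preimage in $[-r..r]^J$ for each element of $S_J(r)$. The sums of a member of $F$ and such a preimage are pairwise distinct and lie in $[-r..2r-1]^J$. Thus, $|F|\,|S_J(r)|\le(3r)^\kappa$.

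We have $nr\le5N$, and $(30eN/\kappa)^\kappa$ is increasing for $\kappa\le N$. With (7), it follows that
$$\Pr[\tau\mid u]\le\frac{(30eN/\kappa)^\kappa}{|S_J(r)|}\le\frac{(30ea)^{N/a}}{|S_J(r)|}\le e^{\gamma(a)N}Q(\tau).$$

**Concluding.** By Bayes' rule, $\mu_\tau(u)/\mu^0_\tau(u)=\Pr[\tau\mid u]/\Pr[\tau]$. Hence,
$$\mathrm E_\tau\big[\mathrm{KL}(\mu_\tau\,\|\,\mu^0_\tau)\big]\le\gamma(a)N+\sum\nolimits_\tau\Pr[\tau]\ln\frac{Q(\tau)}{\Pr[\tau]}.$$
The last sum is at most $0$ by Jensen's inequality. ∎

**Proof of Lemma 12.** Given $W$, the gadget cells are distributed as in Lemma 11. The split transcript consists of $2m$ adaptively chosen sums, each over at most $n$ cells. By (2), the lemma applies. Fix $W$ and $\tau$, and let $J$, $\mu$, and $\mu^0$ be the resulting set and distributions. Let $u$ be the restriction of $w$ to the gadget cells outside $J$.

The flips act on such restrictions by renaming scores. They commute, and they preserve $\mu^0$, because each exchanged pair of scores belongs to one block. Let $O$ be the orbit of $u$ under the group that they generate.

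Call a gadget *visible* if all of its $2k$ scores occur in its row of $u$. This depends only on $O$, and at most $|J|$ gadgets are invisible. For a visible gadget $g$, the orbit determines the unordered pair $\{Z_g,\overline Z_g\}$. Let the bit $\xi_g$ indicate whether $Z_g$ is the lexicographically smaller of the two.

Conditional on $O$, the distribution $\mu^0$ is uniform on $O$. The flip $\varphi_g$ changes $\xi_g$ and no other bit. Hence, under $\mu^0$ and given $O$, the bits of the visible gadgets are independent and uniform.

Let $b_g(O)=|\mu(\xi_g=0\mid O)-\mu(\xi_g=1\mid O)|$. The chain rule for relative entropy, the subadditivity of entropy, and (1) give
$$\mathrm{KL}(\mu\,\|\,\mu^0)\ge\mathrm E_{O\sim\mu}\Big[\sum\nolimits_{g\text{ visible}}b_g(O)^2/2\Big].$$

Conditional on $W$, $\tau$, and $O$, the total variation distance between $Z_g$ and $\overline Z_g$ is $b_g(O)$ for visible $g$, and it is at most $1$ otherwise. By convexity and the Cauchy–Schwarz inequality,
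$$\sum\nolimits_g\mathrm{TV}(Z_g,\overline Z_g\mid W,\tau)\le|J|+\sqrt{2\Gamma\,\mathrm{KL}(\mu\,\|\,\mu^0)}.$$
Averaging over $W$ and $\tau$ turns the left-hand side into $\sum_g\varepsilon_g$. By Lemma 11 and Jensen's inequality, this sum is at most $N/a+\sqrt{2\Gamma\gamma(a)N}$. Substituting $N=2k\Gamma$ proves the claim. ∎

**Proof of Lemma 13.** Obtain $V$ from $W$ by deleting the owner of $g$, removing the cells of $g$ from their block, and appending $Z_g$.

Write $w=w^0+w^1+w^2$, where, for $o\in\{1,2\}$, the table $w^o$ contains the scores of the gadgets other than $g$ with owner $o$ and is zero elsewhere. Let $\Delta=\varphi_g(w)-w$. Then $V$ determines $w^0$ and $\Delta$. Given $V$, the tables $w^1$ and $w^2$ are independent.

For $s,t\in\{0,1\}$, run the algorithm on the table $w+(s+t)\Delta$. Let $\sigma_{st}$ list, for each evaluated individual $x$, the pair
$$\big(f_{w^1+s\Delta}(x),\ f_{w^2+t\Delta}(x)\big).$$
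Let $P_{st}$ be the distribution of $(V,\sigma_{st})$. This random variable is independent of the owner of $g$. Each fitness value is the sum of the listed pair and $f_{w^0}(x)$. Thus, $V$ and the list determine the evaluated individuals and the output, by a rule that does not depend on $s$ and $t$.

**One flip.** Let $\varepsilon^o_g$ be the distance in (3) conditional on $g$ having owner $o$. Since $W$ includes this owner, $\varepsilon^1_g+\varepsilon^2_g=2\varepsilon_g$.

Condition on owner $1$. Define a map $\Psi$ on triples $(W,\tau,Z)$ as follows. It forms $V$ from $W$ and $Z$, and it reconstructs the evaluated individuals from $W$ and $\tau$. From each first sum in $\tau$, it then subtracts the contribution that the scores of $g$ would make if they were placed according to $Z$. By construction,
$$\Psi(W,\tau,Z_g)=(V,\sigma_{00}).$$

Now consider the table $w'=\varphi_g(w)=w+\Delta$ with the same owners, and mark its quantities with primes. We have $W'=W$ and $\overline{Z'_g}=Z_g$, and therefore
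$$\Psi(W',\tau',\overline{Z'_g})=(V,\sigma_{10}).$$
Given the owners, $w'$ has the same distribution as $w$. Hence, $\mathrm{TV}(P_{00},P_{10})\le\varepsilon_g^1$. Conditioning on owner $2$ gives $\mathrm{TV}(P_{00},P_{01})\le\varepsilon_g^2$ in the same way. Thus, $\mathrm{TV}(P_{10},P_{01})\le2\varepsilon_g$.

**Two flips.** This is the cut-and-paste argument of [BJKS04]. Fix $V$ and a list $\sigma$, which also fixes the individuals. The event $\sigma_{st}=\sigma$ is the intersection of a condition on $w^1+s\Delta$ and a condition on $w^2+t\Delta$. By independence, its probability is the product of a factor that does not depend on $t$ and a factor that does not depend on $s$.

Therefore, $P_{00}P_{11}=P_{10}P_{01}$ holds pointwise. By (1),
$$\mathrm{BC}(P_{00},P_{11})=\mathrm{BC}(P_{10},P_{01})\ge1-2\varepsilon_g.$$
Since $\mathrm{TV}^2\le1-\mathrm{BC}^2\le2(1-\mathrm{BC})$, we obtain
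$$\mathrm{TV}(P_{00},P_{11})\le2\sqrt{\varepsilon_g}.\tag{8}$$

**False optima.** Let $j^*$ satisfy $w_{i,j^*}=r-1$. This value is determined by $V$, so the event $z_i=j^*$ is determined by $V$ and the list. Its probability under $P_{00}$ is the one we want to bound.

Under $P_{11}$, the algorithm runs on $\widetilde w=w+2\Delta$. This table arises from $w$ by replacing, in row $i$ and for all $d\in D$, the score $r-1-2d$ by $r-1$ and the score $r-1-d$ by $r-1-3d$. Hence, exactly $k+1$ cells in row $i$ of $\widetilde w$ have the score $r-1$.

Permuting the entries of $w$ among these cells yields equally likely valid tables with the same $\widetilde w$. Given $\widetilde w$, the value $j^*$ is thus uniform on $k+1$ possibilities, whereas the output is fixed. So $P_{11}[z_i=j^*]\le1/(k+1)$, and (8) completes the proof. ∎

### A.5 Combining the Building Blocks

**Proof of Theorem 5.** By conditioning on the random bits, we may assume that the algorithm is deterministic. Let $k=\lceil2/\delta\rceil$. Since $\gamma(a)\to0$, we can choose an integer $a\ge2$ with
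$$2k/a+2\sqrt{k\gamma(a)}\le\delta^2/16.$$
Let $c_\delta=1/(600a)$ and $\rho_\delta=\max\{\rho_0(a),5k,16\}$, so that $\ln\ln\rho\ge1$. By padding, the algorithm makes exactly $m=\lfloor c_\delta B(n,r)\rfloor$ evaluations.

Every row has the same number of gadgets. Averaging Lemma 13 over all gadgets and applying Jensen's inequality and Lemma 12 gives
$$\frac1n\sum\nolimits_i\Pr[w_{i,z_i}=r-1]\le\frac1{k+1}+2\sqrt{\frac1\Gamma\sum\nolimits_g\varepsilon_g}\le\delta.\qquad∎$$

**Proof of Theorem 4(a).** Let $y_{i,j}=w_{i,j}-w_{i,0}\in[-r..r]$. We first evaluate the all-zero individual. Afterward, for any individual $x$ and any $I\subseteq[n]$, one evaluation yields $\sum_{i\in I}y_{i,x_i}$: we set all positions outside $I$ to $0$ and subtract the first fitness value.

By Theorem 1, we can thus *read* $x$, that is, find all $y_{i,x_i}$, with $O(n\log\rho/\log n)$ evaluations. If $\rho<2^{52}$, we read the $r$ individuals $(j,\dots,j)$ and select the largest entry of each row. This takes $O(nr/\log n)$ evaluations. Otherwise, take $P$ and the primes $p_i$ from Lemma 8 and proceed in four stages.

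1. Apply Lemma 8 to each of the $r$ columns of $y$. With $O(B(n,r))$ evaluations, this partitions each row $i$ into classes according to $y_{i,j}\bmod p_i$. Each class has at most $\lceil r/P\rceil$ cells. Any choice of one class per row is therefore covered by $\lceil r/P\rceil$ individuals. Since $P=\Theta(\log\rho)$ and $P\le r$, reading them takes $O(nr/\log n)$ evaluations.

2. In each row $i$, read the class of the cell $(i,0)$, and let $u_i$ be the least entry of $y$ in this class. Then $w_{i,0}+u_i$ is the least score congruent to $w_{i,0}$ modulo $p_i$. Hence, it lies in $[0..2P]$.

3. For any $I\subseteq[n]$, we obtain with $r$ evaluations the number
$$\sum\nolimits_j\sum\nolimits_{i\in I}y_{i,j}=|I|\frac{r(r-1)}2-r\sum\nolimits_{i\in I}w_{i,0},$$
and thus $\sum_{i\in I}(w_{i,0}+u_i)$. By Theorem 1 with $h=2P$, a family of $O(n\log P/\log n)$ sets $I$ determines all $w_{i,0}$. This takes $O(B(n,r))$ evaluations.

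4. In each row $i$, read the class with residue $r-1-w_{i,0}$. It contains the unique $j$ with $y_{i,j}=r-1-w_{i,0}$, which is the optimal value at position $i$.

One more evaluation samples the optimum. ∎

**Proof of Theorem 4(b).** If $\rho\ge\rho_{1/2}$, stop the algorithm after $\lfloor c_{1/2}B(n,r)\rfloor$ evaluations and output the best individual evaluated, or any individual if there is none. By Theorem 5, the output is optimal with probability at most $1/2$. In the two remaining cases, we may again assume that the algorithm is deterministic.

If $n<\rho_{1/2}$, then $B(n,r)=O(r)$. Reveal all rows except the first. Each evaluation then uncovers at most one new entry of a uniformly random permutation. Hence, $\lfloor r/2\rfloor$ evaluations hit the score $r-1$ with probability at most $1/2$.

If $r<\rho_{1/2}$, then $B(n,r)=O(n/\log n)$. There are at most $nr$ fitness values. Over all valid tables, the first $m$ evaluations therefore involve at most $(nr)^m$ different individuals. The optimum is uniform on $r^n$ individuals. For $m=\lfloor(n-1)\ln r/\ln(nr)\rfloor$, it is thus found with probability at most $1/r\le1/2$. Otherwise, the runtime is at least $m+1=\Omega(n/\log n)$. ∎

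**Proof of Corollary 6.** A categorical algorithm has the same runtime distribution on all relabelings of a function. Hence, Theorem 4(b) applies to its run on G-OneMax.

Conversely, any algorithm can be made categorical. Given $f$, draw $\pi$ uniformly at random, simulate the algorithm on $f\circ\pi$, and evaluate $f$ at $\pi(x)$ whenever it asks for $x$. Applied to Theorem 4(a), this gives runtime $O(B(n,r))$ on G-OneMax.

The same two observations show that the best expected runtime of a categorical algorithm on $r$-OneMax equals the randomized query complexity of black-peg Mastermind with $n$ positions and $r$ colors. By [MS20, Theorem 1.2], this complexity is
$$\Theta\left(\frac{n\log r}{\log n}+r\right)=\Theta\left(\frac{nr\log\rho}{\rho\log n}\right).$$
Dividing $B(n,r)$ by this expression gives the stated factor. ∎
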